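\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Thiele Rules for Possibly Single-Crossing Preferences:\\ A Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\best}{\mathrm{top}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Suf}{\mathsf{Suf}}
\newcommand{\Mid}{\mathsf{Mid}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}\noindent
Thiele rules, such as Proportional Approval Voting (PAV), are known to be computable in polynomial time on candidate interval, voter interval and linearly consistent profiles. We study the strictly larger domain of \emph{possibly single-crossing} profiles, the most general domain of Elkind and Lackner (2015), for which they left the complexity of PAV open. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we show that a Thiele rule with non-increasing, efficiently computable weights is polynomial-time computable on this domain if and only if its weights are eventually constant. We also show that PAV and Minimax Approval Voting are NP-hard on it. However, if in addition no $d+1$ voters approve $s+1$ common candidates, then for all of these rules a winning committee of size $k$ can be found in time $4^s(k+1)^{2d}$, up to a polynomial factor. Thus each tractability result that Elkind and Lackner proved for Thiele rules on candidate interval or voter interval profiles extends to their largest domain.
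\end{abstract}

\section{Introduction}

Selecting a committee from approval ballots is a basic task in computational social choice. A prominent family of rules for this task are the \emph{Thiele rules}. Such a rule is given by non-increasing weights $w_1,w_2,\dots$; a voter who approves $x$ committee members has utility $w_1+\dots+w_x$, and the rule maximizes the total utility. Proportional Approval Voting (PAV) is the case $w_j=1/j$. Both PAV and the egalitarian rule Minimax Approval Voting (MAV) are NP-hard to compute \citep{AGG15,LMM07}.

One response to this hardness is to look at preferences that are in some sense one-dimensional. \citet{EL15} developed a hierarchy of such domains for approval ballots. Their main algorithms concern candidate interval (CI) and voter interval (VI) profiles. On both domains they showed that PAV is in FPT with respect to the maximum ballot size $s$, that it is in XP with respect to the maximum number $d$ of voters approving a candidate, and that Thiele rules with finitely many non-zero weights are polynomial-time computable. They asked whether these restrictions can be lifted, and whether one can handle larger domains. For PAV they named the largest domain in their hierarchy, which consists of the \emph{possibly single-crossing} (PSC) profiles.

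The first question has been answered. All Thiele rules are polynomial-time computable on CI profiles \citep{Pet18} and on their circular variant \citep{PL20}. After further parameterized results by \citet{LS26}, the same was shown for VI profiles by \citet{MS26} and, independently, by \citet{ALSV26}. The latter paper also covers the linearly consistent (LC) domain of \citet{PS22}, which contains CI and VI and is strictly contained in PSC. MAV is polynomial-time computable on CI and VI profiles as well \citep{LG16}. Much less is known about PSC. \citet{CW23} showed how to recognize this domain in polynomial time. Combined with the algorithm of \citet{SYFE15}, this settles the Chamberlin--Courant rule, whose weights are $(1,0,0,\dots)$. To our knowledge, the complexity of PAV on PSC profiles has remained open.

In this paper we classify all Thiele rules on the PSC domain (see Table~\ref{tab:results}). We give a polynomial-time algorithm for every rule whose weights are eventually constant; the constant need not be zero. We prove that every other Thiele rule is W[1]-hard with respect to the committee size, and that PAV and MAV are NP-hard. We also extend the algorithms for the parameters $s$ and $d$ to PSC, by a single algorithm that needs only the weaker assumption that no $d+1$ voters approve $s+1$ common candidates. Under the Exponential Time Hypothesis (ETH), the exponent of the first algorithm and the exponent $O(s)$ in the second are optimal up to constant factors.

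Our algorithms do not replace those for LC profiles, which work for all weights. The hardness results show that no algorithm of that generality exists for PSC unless $\mathrm{P}=\mathrm{NP}$. The methods differ too: the algorithms for CI, VI and LC rest on a linear program that is not exact on PSC profiles (Example~\ref{ex:lp}).

\begin{table}
\begin{center}
\begin{tabular}{l|l|l}
rule and restriction & complexity & Theorem\\
\hline
Thiele, $w_{\ell+1}=w_{\ell+2}=\cdots$ & $m^{2\ell}\cdot\poly(n,m)$ & \ref{thm:const}\\
Thiele or MAV, $(d,s)$-sparse & $4^s(k+1)^{2d}\cdot\poly(n,m)$ & \ref{thm:sparse}\\
Thiele, not eventually constant & W[1]-hard for parameter $k$ & \ref{thm:hard}\\
PAV, MAV & NP-hard & \ref{thm:hard}, \ref{thm:mav}
\end{tabular}
\caption{Selecting $k$ out of $m$ candidates for a PSC profile with $n$ voters}
\label{tab:results}
\end{center}
\end{table}

\section{Basic Definitions}

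We write $[x:y]$ for the set of integers $z$ with $x\le z\le y$. For a statement $Q$, we let $[Q]$ be $1$ if $Q$ holds and $0$ otherwise.

Let $C$ be a set of $m$ candidates. A \emph{vote} is a subset of $C$, and a \emph{profile} is a list $\calP=(v_1,\dots,v_n)$ of votes; voter $i$ \emph{approves} the members of $v_i$. A vote \emph{favors $a$ over $b$} if it contains $a$ but not $b$.

All orders in this paper are strict and total, and $a\succeq b$ means that $a\succ b$ or $a=b$. A list of orders $(\succ_1,\dots,\succ_n)$ over $C$ is a \emph{refinement} of $\calP$ if $a\succ_i b$ whenever $v_i$ favors $a$ over $b$; in other words, $v_i$ is a top segment of $\succ_i$. The list is \emph{single-crossing} if for all $h<i<j$ and all $a,b\in C$, the relations $a\succ_h b$ and $a\succ_j b$ imply $a\succ_i b$. For $X\subseteq C$ and $r\le|X|$, we denote by $\best_i^r(X)$ the set of the $r$ highest members of $X$ under $\succ_i$.

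For the classes FPT, XP and W[1], and for ETH, see \citet{CFK15}.

\section{Possibly Single-Crossing Preferences}

We consider the following restrictions on a profile $\calP$.

\begin{enumerate}
\item \emph{Candidate Interval (CI)}: under some order of the candidates, every vote is an interval.
\item \emph{Voter Interval (VI)}: under some order of the voters, the supporters of every candidate form an interval.
\item \emph{Linearly consistent (LC)}: under some numbering of the voters and some order $\lhd$ of the candidates, if $h<i$, $a\lhd b$, $b\in v_h$ and $a\in v_i$, then $a\in v_h$.
\item \emph{Possibly single-crossing (PSC)}: under some numbering of the voters, $\calP$ has a single-crossing refinement.
\end{enumerate}

\begin{theorem}[\citealp{CW23}]\label{thm:cw}
There is a polynomial-time algorithm that decides whether a profile satisfies PSC and, if so, outputs a suitable numbering of the voters and a single-crossing refinement.
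\end{theorem}

Accordingly, whenever a PSC profile is the input of an algorithm, we assume that it comes with a single-crossing refinement $(\succ_1,\dots,\succ_n)$.

\subsection{Relations and constructions}

Call an order $\lhd$ over $C$ \emph{compatible} with a list of votes if, for all $a\lhd b$, no vote that favors $b$ over $a$ precedes a vote that favors $a$ over $b$. The next lemma is a special case of a result of \citet{EFLO15}; we include the short proof.

\begin{lemma}\label{lem:compatible}
A profile that has a compatible order satisfies PSC.
\end{lemma}
\begin{proof}
Let $a\succ_0 b$ if and only if $a\lhd b$. Obtain $\succ_i$ from $\succ_{i-1}$ by moving $v_i$ to the top, keeping the relative order within $v_i$ and within $C\setminus v_i$. This gives a refinement. If $a\lhd b$, then $a$ stays above $b$ until the first vote that favors $b$ over $a$, and from that vote on $b$ stays above $a$.
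\end{proof}

The order in the definition of LC is compatible with the votes, so LC implies PSC. The converse fails.

\begin{example}\label{ex:triangle}
The profile $(\{a,b\},\{a,c\},\{b,c\})$, taken from \citet{EL15}, is compatible with $a\lhd b\lhd c$. It does not satisfy LC: for any order of the candidates, the voter who omits the first candidate and the voter who omits the second would both have to come last.
\end{example}

Our hardness proofs use profiles of the following shape. The candidates are partitioned into \emph{blocks} $B_1,\dots,B_q$, and we set $B_0=B_{q+1}=\emptyset$. For $0\le i<j\le q+1$, a vote of \emph{type} $(i,j)$ has the form
\[
X\cup B_{i+1}\cup\dots\cup B_{j-1}\cup Y,\qquad X\subseteq B_i,\ Y\subseteq B_j .
\]
A set may fit several types; we always assign one type to each vote.

\begin{lemma}\label{lem:blocks}
List the votes in lexicographic order of their types, and let $a\in B_g$ and $b\in B_h$ with $g<h$. If a vote $v$ that favors $b$ over $a$ precedes a vote $v'$ that favors $a$ over $b$, then both votes have type $(g,h)$.
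\end{lemma}
\begin{proof}
Let $(i,j)$ and $(i',j')$ be the types of $v$ and $v'$. From $a\in v'$ and $b\in v$ we get $i\le i'\le g<h\le j$. As $a\notin v$, we have $g=i=i'$, and so $j\le j'$. Now $i'<h\le j\le j'$ and $b\notin v'$, which forces $h=j=j'$.
\end{proof}

\subsection{Traces}

Fix a single-crossing list $(\succ_1,\dots,\succ_n)$ and an integer $\ell\ge1$. As we sweep over the voters, a committee member may enter and leave the top $\ell$ positions of the committee several times. An algorithm that remembers only these positions cannot tell whether it has seen a candidate before. We show that remembering $L=2\ell-1$ candidates is enough, even if consistency is checked only between adjacent voters.

A \emph{trace} is a sequence $(S_1,\dots,S_n)$ of $L$-element subsets of $C$ such that for all $i\in[2:n]$
\begin{equation}\label{eq:trace}
S_{i-1}=\best_{i-1}^L(S_{i-1}\cup S_i)\quad\text{and}\quad S_i=\best_i^L(S_{i-1}\cup S_i).
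\end{equation}
For example, every set $W$ with $|W|\ge L$ has the trace $S_i=\best_i^L(W)$. The definition is suggested by the decomposition of the outer levels of a line arrangement into chains \citep{AACS98}, though we use no geometry.

\begin{lemma}\label{lem:trace}
Let $(S_1,\dots,S_n)$ be a trace and let $T_i=\best_i^\ell(S_i)$. Then $T_h\cap T_j\subseteq S_i$ whenever $h\le i\le j$.
\end{lemma}
\begin{proof}
Fix $c\in T_h\cap T_j$. For $g\in[1:n]$ and $S\subseteq C$, let $\nu_g(S)=|\{a\in S: a\succ_g c\}|$.

Consider two consecutive sets $S_r,S_{r+1}$, and let $a\in S_r\setminus S_{r+1}$ and $b\in S_{r+1}\setminus S_r$. By~\eqref{eq:trace} we have $a\succ_r b$ and $b\succ_{r+1}a$. Hence $a\succ_g b$ for all $g\le r$, and $b\succ_g a$ for all $g>r$. The two set differences have the same size. It follows that $\nu_g(S_{r+1})\le\nu_g(S_r)$ if $g\le r$, and $\nu_g(S_r)\le\nu_g(S_{r+1})$ if $g>r$. Chaining these inequalities gives
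\[
\nu_g(S_r)\le\nu_g(S_g)\qquad\text{for all } g,r\in[1:n].
\]

Suppose that $c\notin S_i$ for some $i\in[h:j]$, and take the smallest such $i$. Then $h<i<j$ and $c\in S_{i-1}\setminus S_i$, so by~\eqref{eq:trace} all members of $S_i$ are above $c$ in $\succ_i$. By the single-crossing property, each of them is above $c$ in $\succ_h$ or in $\succ_j$. Therefore
\[
2\ell-1\le\nu_h(S_i)+\nu_j(S_i)\le\nu_h(S_h)+\nu_j(S_j)\le2(\ell-1),
\]
a contradiction.
\end{proof}

\subsection{Sparse profiles}

A profile is \emph{$(d,s)$-sparse} if no $d+1$ voters approve $s+1$ common candidates. Thus a profile is $(0,s)$-sparse if every vote has size at most $s$, and $(d,0)$-sparse if every candidate has at most $d$ supporters. We show that a sparse PSC profile can be swept so that few voters and candidates account for all approvals between the swept part and the rest. For pathwidth bounds of a similar kind in other classes of bipartite graphs, see \citet{DGM18}.

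Number the candidates so that $c_1\succ_1\dots\succ_1c_m$. For $I\subseteq[1:n]$ and $J\subseteq[1:m]$, a \emph{cover} of $I\times J$ consists of at most $d$ voters and at most $s$ candidates such that, whenever $h\in I$, $g\in J$ and $c_g\in v_h$, the cover includes $h$ or $c_g$. A pair $(i,j)\in[0:n]\times[0:m]$ is a \emph{light cut} if each of the rectangles
\[
[1:i]\times[j+1:m]\qquad\text{and}\qquad[i+1:n]\times[1:j]
\]
has a cover.

\begin{lemma}\label{lem:cuts}
Given $d$, $s$ and a $(d,s)$-sparse PSC profile, we can compute in polynomial time a sequence of light cuts from $(0,0)$ to $(n,m)$, together with their covers, in which each step increases one coordinate by one.
\end{lemma}
\begin{proof}
Both rectangles of $(0,0)$ are empty. Let $(i,j)\ne(n,m)$ be a light cut. If $i=n$ or $j=m$, the only possible step leads to a cut in which one rectangle is empty and the other is contained in a rectangle of $(i,j)$. So assume that $i<n$ and $j<m$, and let
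\[
R=[1:i+1]\times[j+1:m],\qquad R'=[i+1:n]\times[1:j+1].
\]
If $R$ has a cover, then $(i+1,j)$ is light, since its other rectangle has only shrunk. Likewise, if $R'$ has a cover, then $(i,j+1)$ is light. We construct a cover for one of the two.

Let $A=\{c_1,\dots,c_{j+1}\}$ and $B=\{c_{j+1},\dots,c_m\}$, so that $a\succeq_1b$ for all $a\in A$ and $b\in B$. If $|B|\le s$, then $B$ covers $R$. Otherwise, let $H$ be the shortest top segment of $\succ_{i+1}$ with $|H\cap A|=s+1$ or $|H\cap B|=s+1$, and let $H'$ be $H$ without its lowest member. Then $|H'\cap A|\le s$ and $|H'\cap B|\le s$.

Suppose that $|H\cap A|=s+1$. For $a\in H\cap A$ and $b\in B\setminus H'$ we have $a\succeq_1b$ and $a\succeq_{i+1}b$, and hence $a\succeq_hb$ for all $h\le i+1$. So a voter $h\le i+1$ who approves some member of $B\setminus H'$ approves all of $H\cap A$. There are at most $d$ such voters, and together with $H'\cap B$ they cover $R$.

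Suppose that $|H\cap B|=s+1$. For $a\in A\setminus H'$ and $b\in H\cap B$ we have $a\succeq_1b$ and $b\succeq_{i+1}a$, and hence $b\succeq_ha$ for all $h\ge i+1$. So a voter $h\ge i+1$ who approves some member of $A\setminus H'$ approves all of $H\cap B$. There are at most $d$ such voters, and together with $H'\cap A$ they cover $R'$.
\end{proof}

\section{Algorithms for Committee Selection}

We first define the rules. A \emph{committee} is a set of exactly $k$ candidates, where $k\in[1:m]$ is part of the input.

\begin{definition}
A \emph{weight vector} is a non-increasing sequence $\vecw=(w_1,w_2,\dots)$ of non-negative rationals such that $w_1=1$ and $w_j$ is computable in time $\poly(j)$. Let $u(x)=w_1+\dots+w_x$. The Thiele rule \emph{$\vecw$-PAV} selects a committee $W$ that maximizes the score $\sum_{i=1}^nu(|W\cap v_i|)$. The rule with $w_j=1/j$ is \emph{PAV}.
\end{definition}

\begin{definition}
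\emph{MAV} selects a committee $W$ that minimizes the largest Hamming distance to a vote, that is, $\max_i\,(k+|v_i|-2|W\cap v_i|)$.
\end{definition}

The linear program of \citet{Pet18} allows candidates to be selected fractionally and interpolates $u$ linearly. On LC profiles it has an integral optimum \citep{ALSV26}. This is no longer true for PSC.

\begin{example}\label{ex:lp}
Take two disjoint copies of Example~\ref{ex:triangle}, one after the other. The result satisfies PSC by Lemma~\ref{lem:compatible}. Let $k=3$ and $w_2<1$. Selecting half of every candidate gives the value $6$, whereas every committee has score $3+3w_2$ or $5+w_2$.
\end{example}

Our first algorithm handles eventually constant weights. Like the algorithms of \citet{EL15} for truncated weights, it remembers a bounded number of committee members. When the limit of the weights is positive, however, every member adds to the score, so counting a candidate twice would inflate it. Lemma~\ref{lem:trace} prevents this.

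\begin{theorem}\label{thm:const}
Let $\ell\ge1$, and let $\vecw$ be a weight vector with $w_j=w_{\ell+1}$ for all $j>\ell$. For profiles that satisfy PSC, a winning committee under $\vecw$-PAV can be found in time $m^{2\ell}\cdot\poly(n,m)$.
\end{theorem}
\begin{proof}
Let $L=2\ell-1$. If $k<L$ we try all committees, so assume that $k\ge L$. We may also assume that consecutive orders in the refinement disagree on at most one pair of candidates. To achieve this, connect consecutive orders by a shortest sequence of swaps of adjacent candidates, and add a voter with an empty vote for each intermediate order. The list remains single-crossing, at most $m^2$ voters are added, and no score changes.

Let $\hat u(x)=u(x)-w_{\ell+1}x$. This function is non-decreasing, and it is constant for $x\ge\ell$. Let $p(c)=w_{\ell+1}\cdot|\{i:c\in v_i\}|$ and $p(X)=\sum_{c\in X}p(c)$. As $v_i$ is a top segment of $\succ_i$, every committee $W$ satisfies $|\best_i^\ell(W)\cap v_i|=\min\{\ell,|W\cap v_i|\}$. Hence its score is
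\begin{equation}\label{eq:split}
p(W)+\sum_{i=1}^n\hat u(|W\cap v_i|)=p(W)+\sum_{i=1}^n\hat u(|\best_i^\ell(W)\cap v_i|).
\end{equation}

For this proof, number the candidates so that $p(c_1)\ge\dots\ge p(c_m)$. Let $F_t=\{c_1,\dots,c_t\}$ and $\vis(W)=\bigcup_i\best_i^\ell(W)$. We claim that some winning committee satisfies
\begin{equation}\label{eq:normal}
W=F_t\cup\vis(W)\qquad\text{for some }t\in[0:k].
\end{equation}
Choose a winning committee $W$ with the smallest sum of indices. If $W=\vis(W)$, take $t=0$. Otherwise let $c_t$ be the member of $W\setminus\vis(W)$ with the largest index. Suppose that $c_{t'}\notin W$ for some $t'<t$. Replacing $c_t$ by $c_{t'}$ does not decrease $p(W)$. Nor does it decrease any other term in~\eqref{eq:split}, because the new committee still contains $\vis(W)$. This contradicts the choice of $W$. So $F_t\subseteq W$, and~\eqref{eq:normal} follows.

For $t\in[0:k]$ and a trace $(S_1,\dots,S_n)$, write $T_i=\best_i^\ell(S_i)$ and $Y_i=T_1\cup\dots\cup T_i$, with $Y_0=\emptyset$. Call the pair consisting of $t$ and the trace \emph{feasible} if $|F_t\cup Y_n|=k$, and define its \emph{value} as
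\[
p(F_t\cup Y_n)+\sum_{i=1}^n\hat u(|T_i\cap v_i|).
\]
Since $\hat u$ is non-decreasing, the value of a feasible pair is at most the score of the committee $F_t\cup Y_n$. Conversely, if $W$ and $t$ are as in~\eqref{eq:normal}, then $t$ and the trace $S_i=\best_i^L(W)$ form a feasible pair whose value is the score of $W$. It therefore suffices to find a feasible pair of maximum value.

Given a trace, let $M_0=\emptyset$ and $M_i=(M_{i-1}\cap S_i)\cup T_i$. Then $M_i\subseteq S_i\cap Y_i$. Moreover, if $c\in T_h\cap T_i$ with $h<i$, then $c$ belongs to each of $S_h,\dots,S_i$ by Lemma~\ref{lem:trace}, and hence to each of $M_h,\dots,M_{i-1}$. Consequently,
\begin{equation}\label{eq:new}
T_i\setminus M_{i-1}=T_i\setminus Y_{i-1}.
\end{equation}

For each $t$ we now run a dynamic program with stages $1,\dots,n$. A state is a triple $(S,M,r)$ with $M\subseteq S\subseteq C$, $|S|=L$ and $r\in[0:k]$. From a state $(S,M,r)$ at stage $i-1$ we may pick any $S'$ such that $S_{i-1}=S$ and $S_i=S'$ satisfy~\eqref{eq:trace}. With $T=\best_i^\ell(S')$ and $Z=T\setminus(M\cup F_t)$, we then move to the state
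\[
\bigl(S',\ (M\cap S')\cup T,\ r+|Z|\bigr)
\]
at stage $i$, provided that $r+|Z|\le k$, and we gain $p(Z)+\hat u(|T\cap v_i|)$. Stage $1$ is entered by the same rule, with $M=\emptyset$, $r=t$ and an arbitrary $L$-element set $S'$.

By~\eqref{eq:new}, the sets $Z$ along a path partition $Y_n\setminus F_t$. Thus the paths that end at stage $n$ with $r=k$ correspond exactly to the feasible pairs with the given $t$, and the value of a pair is $p(F_t)$ plus the total gain. We compute a path of maximum gain for each $t$, and output the committee of the best pair.

Each stage has $\binom mL2^L(k+1)\le2m^L(k+1)$ states. In a transition, $\succ_{i-1}$ and $\succ_i$ disagree on every pair in $(S\setminus S')\times(S'\setminus S)$. So either $S'=S$, or $S'$ arises from $S$ by exchanging the two candidates on which these orders disagree. Each state therefore has at most two successors, and the time bound follows.
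\end{proof}

Our second algorithm allows all weight vectors and restricts the profile instead. Its dynamic program uses a standard device for graph decompositions, in which a state records what each side of a cut contributes to the other \citep[see, e.g.,][]{BTV13}.

\begin{theorem}\label{thm:sparse}
Let $\vecw$ be any weight vector. Given $d$, $s$ and a $(d,s)$-sparse profile that satisfies PSC, a winning committee under $\vecw$-PAV or under MAV can be found in time $4^s(k+1)^{2d}\cdot\poly(n,m)$.
\end{theorem}
\begin{proof}
Number the candidates according to $\succ_1$ and compute the cuts of Lemma~\ref{lem:cuts}. For one of these cuts $(i,j)$, let $D$ be the set of voters and $K$ the set of candidates in its two covers, so that $|D|\le2d$ and $|K|\le2s$. For each voter $h$ let
\[
O_h=\begin{cases}v_h\cap\{c_{j+1},\dots,c_m\}&\text{if }h\le i,\\ v_h\cap\{c_1,\dots,c_j\}&\text{if }h>i.\end{cases}
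\]
Then $O_h\subseteq K$ for all $h\notin D$. A \emph{state} of this cut is a pair $(t,\vecz)\in[0:k]\times[0:k]^n$ for which there is a set $Z\subseteq K$ with $z_h=|Z\cap O_h|$ for all $h\notin D$. There are at most $4^s(k+1)^{2d+1}$ states, and we can list them by enumerating $t$, $Z$ and $(z_h)_{h\in D}$.

We connect the states of consecutive cuts by the following moves, each of which is allowed only if its result is a state.
\begin{itemize}
\item From $(i,j)$ to $(i,j+1)$, we may skip $c_{j+1}$ and keep $(t,\vecz)$. Alternatively, we may select $c_{j+1}$. Then $t$ increases by one, and for each voter $h$ who approves $c_{j+1}$, the entry $z_h$ increases by one if $h>i$ and decreases by one if $h\le i$.
\item From $(i,j)$ to $(i+1,j)$, we pick $r\in[0:k-z_{i+1}]$, record the number $x_{i+1}=z_{i+1}+r$, and replace $z_{i+1}$ by $r$.
\end{itemize}

Consider a path from the state $(0,\mathbf 0)$ of the first cut to the state $(k,\mathbf 0)$ of the last. It selects a committee $W$. Just before the move for voter $h$, the entry $z_h$ is the number of members of $v_h$ selected so far. It is then set to $r$ and must count down to zero, so $r$ is the number of members of $v_h$ selected later. Hence $x_h=|W\cap v_h|$. Conversely, every committee $W$ arises from such a path: at the cut $(i,j)$, take $t=|W\cap\{c_1,\dots,c_j\}|$ and $z_h=|W\cap O_h|$, which is a state with $Z=W\cap K$.

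For $\vecw$-PAV we find a path that maximizes $\sum_hu(x_h)$. For MAV we find one that minimizes $\max_h(k+|v_h|-2x_h)$. There are $n+m+1$ cuts and at most $k+1$ moves from each state, so both tasks take the stated time.
\end{proof}

Setting $d=0$ shows that, on PSC profiles, these rules are in FPT with respect to the ballot size. Setting $s=0$ shows that they are in XP with respect to the maximum number of supporters of a candidate. The factor $4^s$ equals the one obtained by \citet{EL15} for VI; for CI they obtain the smaller factor $2^s$.

\section{Hardness of Committee Selection}

We now show that Theorem~\ref{thm:const} covers all tractable weight vectors, unless $\mathrm{FPT}=\mathrm{W}[1]$. Our hardness results refer to the problem of deciding whether some committee reaches a given score.

A \emph{binary constraint system} has variables $x_1,\dots,x_\kappa$ with domain $[1:N]$, and a function $\varphi_{ij}\colon[1:N]^2\to\{0,1\}$ for each pair $i<j$. It is \emph{satisfiable} if some assignment has $\varphi_{ij}(x_i,x_j)=0$ for all $i<j$.

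The idea of the reduction is as follows. Concave utilities can only penalize the joint selection of two candidates, so we cannot impose the penalty $\varphi_{ij}(x_i,x_j)$ directly. We can, however, impose $\varphi_{ij}(x_i,x_j)+2x_ix_j$. The extra terms combine into a square, and spare variables can make this square vanish.

\begin{lemma}\label{lem:reduction}
Let $\vecw$ be a weight vector that is not eventually constant. From a binary constraint system we can construct a PSC profile, a committee size $k$ and a threshold such that the system is satisfiable if and only if the $\vecw$-PAV score of some committee reaches the threshold. For a computable function $f$ that depends only on $\vecw$, we have $k\le f(\kappa)$ and the construction takes time $f(\kappa)\cdot\poly(N)$. For PAV we have $k=2\kappa$ and $m=2\kappa N$, and the time is $\poly(\kappa,N)$.
\end{lemma}
\begin{proof}
Call $r$ a \emph{drop} if $w_r>w_{r+1}$. As $\vecw$ is not eventually constant, it has infinitely many drops and all its entries are positive. We first give the votes non-negative rational multiplicities, and clear denominators at the end.

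\smallskip\noindent\emph{The target function.}
Let $q=2\kappa$ and $\theta=\kappa(N+1)$. Add variables $x_{\kappa+1},\dots,x_q$, and set $\varphi_{ij}=0$ whenever $j>\kappa$. For $\vecx\in[1:N]^q$ let
\[
\Phi(\vecx)=\sum_{i<j}\varphi_{ij}(x_i,x_j)+\Bigl(\sum_ix_i-\theta\Bigr)^2 .
\]
The choice $x_{\kappa+i}=N+1-x_i$ makes the square vanish. So the system is satisfiable if and only if the minimum of $\Phi$ is $0$.

Extend $\varphi_{ij}$ by the value $0$ when an argument is $0$. For $\alpha,\beta\in[1:N]$ let $\mu(\alpha)=2\theta\alpha-\alpha^2$ and
\begin{align*}
\lambda_{ij}(\alpha,\beta)=2&+\varphi_{ij}(\alpha,\beta)+\varphi_{ij}(\alpha-1,\beta-1)\\
&-\varphi_{ij}(\alpha-1,\beta)-\varphi_{ij}(\alpha,\beta-1).
\end{align*}
These are non-negative integers. The sum of $\lambda_{ij}(\alpha,\beta)$ over $\alpha\le x_i$ and $\beta\le x_j$ telescopes to $2x_ix_j+\varphi_{ij}(x_i,x_j)$. Hence
\begin{equation}\label{eq:target}
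\sum_i\mu(x_i)-\sum_{i<j}\sum_{\alpha,\beta}\lambda_{ij}(\alpha,\beta)[x_i\ge\alpha][x_j\ge\beta]=\theta^2-\Phi(\vecx).
\end{equation}

\smallskip\noindent\emph{Blocks.}
For $i\in[1:q]$ create a block $B_i=\{c_{i,1},\dots,c_{i,N}\}$. Let $B_i^{\ge\alpha}=\{c_{i,x}:x\ge\alpha\}$ and $B_i^{\le\alpha}=\{c_{i,x}:x\le\alpha\}$. For $i,j\in[1:q]$ we will use the votes
\begin{align*}
\Pre(i,\alpha)&=B_1\cup\dots\cup B_{i-1}\cup B_i^{\ge\alpha},\\
\Suf(i,\alpha)&=B_i^{\le\alpha}\cup B_{i+1}\cup\dots\cup B_q,\\
\Mid(i,j,\alpha,\beta)&=B_i^{\ge\alpha}\cup B_{i+1}\cup\dots\cup B_{j-1}\cup B_j^{\ge\beta}\qquad(i<j).
\end{align*}
Their types are $(0,i)$, $(i,q+1)$ and $(i,j)$, respectively. Below, $\tau$ ranges over these types. For $\tau=(g,h)$ let $e(\tau)=h-g$; note that $e(\tau)\in[1:q]$.

\smallskip\noindent\emph{Dummy candidates.}
We enlarge every vote of type $\tau$ by $o(\tau)$ dummy candidates, so that $r(\tau)=o(\tau)+e(\tau)$ is a drop. If all of $1,\dots,q$ are drops, as they are for PAV, we use no dummies.

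Otherwise, let $E=\sum_\tau(q-e(\tau))$ and let $r^*$ be the smallest drop with $r^*\ge E+q$. For each $\tau$, create $q-e(\tau)$ \emph{early} dummies and add them to all votes whose type is lexicographically at most $\tau$. Also create $q-e(\tau)$ \emph{late} dummies and add them to all votes whose type is at least $\tau$. Finally, create $r^*-E-q$ further early dummies and add them to the votes of all types. Then
\[
o(\tau)=E+(q-e(\tau))+(r^*-E-q)=r^*-e(\tau),
\]
so $r(\tau)=r^*$ for every $\tau$.

In both cases let $k$ be $q$ plus the number of dummies. For $\vecx\in[1:N]^q$, let $W_\vecx$ consist of all dummies and $c_{1,x_1},\dots,c_{q,x_q}$. We call these committees \emph{proper}.

\smallskip\noindent\emph{Main votes.}
Consider a type $\tau$, write $r=r(\tau)$, and let $\rho(\tau)=w_r/(w_r-w_{r+1})$. A vote of this type has \emph{strength} $\gamma$ if its multiplicity is $\gamma/w_r$ in the case of $\Pre$ and $\Suf$, and $\gamma/(w_r-w_{r+1})$ in the case of $\Mid$. The dummies in such a vote and its $e(\tau)-1$ inner blocks contain exactly $r-1$ members of $W_\vecx$. For $X,Y\in\{0,1\}$ we have
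\[
u(r-1+X+Y)=u(r-1)+w_r(X+Y)-(w_r-w_{r+1})XY.
\]
So, up to an additive term that does not depend on $\vecx$, a vote of strength $1$ contributes the following to the score of $W_\vecx$:
\begin{align*}
\Pre(i,\alpha)&:\quad[x_i\ge\alpha],\\
\Suf(i,\alpha)&:\quad[x_i\le\alpha],\\
\Mid(i,j,\alpha,\beta)&:\quad\rho(i,j)\bigl([x_i\ge\alpha]+[x_j\ge\beta]\bigr)-[x_i\ge\alpha][x_j\ge\beta].
\end{align*}
The \emph{main votes} are as follows.
\begin{itemize}
\item For all $i$ and $\alpha\in[1:N]$, take $\Pre(i,\alpha)$ and $\Suf(i,\alpha)$, each with strength $\mu(\alpha)$. Together they contribute $\mu(\alpha)[x_i=\alpha]$ plus a constant.
\item For all $i<j$ and $\alpha,\beta\in[1:N]$, with $\lambda=\lambda_{ij}(\alpha,\beta)$, take $\Mid(i,j,\alpha,\beta)$ with strength $\lambda$, and take $\Suf(i,\alpha-1)$ and $\Suf(j,\beta-1)$, each with strength $\lambda\rho(i,j)$. Together they contribute $-\lambda[x_i\ge\alpha][x_j\ge\beta]$ plus a constant.
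\end{itemize}
By~\eqref{eq:target}, the main votes contribute a constant minus $\Phi(\vecx)$. Let $\Omega_1$ be their total multiplicity. They contribute between $0$ and $k\Omega_1$ to the score of any committee.

\smallskip\noindent\emph{Forcing a proper committee.}
For $i\in[1:q-1]$ add the \emph{balancing votes} $\Pre(i,1)$ and $\Suf(i+1,N)$, each with strength $\Gamma=\lceil(k\Omega_1+1)\max_\tau\rho(\tau)\rceil$. Let $\tau,\tau'$ be their types, and let $r=r(\tau)$ and $r'=r(\tau')$. Suppose that a committee contains all dummies and $i+y$ members of $B_1\cup\dots\cup B_i$. Then these two votes contribute $\Gamma\psi(y)$, where
\[
\psi(y)=\frac{u(r+y)}{w_r}+\frac{u(r'-y)}{w_{r'}}.
\]
The function $\psi$ is concave, with $\psi(1)-\psi(0)=-1/\rho(\tau)$ and $\psi(-1)-\psi(0)=-1/\rho(\tau')$. So any $y\ne0$ loses more than $k\Omega_1$ compared with $y=0$. The committee is proper exactly if $y=0$ for every $i$.

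Let $\Omega_2$ be the total multiplicity of the main and balancing votes. If there are dummies, add an \emph{opening vote} that consists of the early dummies and a \emph{closing vote} that consists of the late dummies, each with multiplicity $\lceil(k\Omega_2+1)/w_k\rceil$. A committee that omits a dummy loses more than $k\Omega_2$ on these two votes.

It follows that every proper committee beats every other committee. The score of $W_\vecx$ is $\sigma-\Phi(\vecx)$ for a constant $\sigma$, which we compute by evaluating one proper committee. We take $\sigma$ as the threshold. It is reached if and only if the system is satisfiable.

\smallskip\noindent\emph{The profile satisfies PSC.}
List the opening vote first and the closing vote last. In between, list the other votes in lexicographic order of their types, with $\Mid$ votes of the same type in order of increasing $\alpha$. Let $\lhd$ list the early dummies, then $B_1,\dots,B_q$, and then the late dummies, with $c_{i,N}\lhd\dots\lhd c_{i,1}$ inside $B_i$. We check compatibility for a pair $a\lhd b$.
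\begin{itemize}
\item If the pair includes a dummy, then $a$ is early or $b$ is late. In the first case the votes containing $a$ form a prefix of the list, and in the second case the votes containing $b$ form a suffix. Either rules out a violation.
\item If $a,b\in B_i$, only votes of type $(i,q+1)$ favor $b$ over $a$. A vote that favors $a$ over $b$ has type $(h,i)$, or type $(i,j)$ with $j\le q$, so it comes earlier.
\item If $a\in B_i$ and $b\in B_j$ with $i<j$, then by Lemma~\ref{lem:blocks} a violation needs two votes of type $(i,j)$. Among these votes, those that contain $a$ come first.
\end{itemize}
Thus Lemma~\ref{lem:compatible} applies.

\smallskip\noindent\emph{Size.}
The numbers $k$, $r(\tau)$ and $\rho(\tau)$ are computable from $\kappa$ alone. Every multiplicity is an integer multiple of one of the numbers
\[
1,\qquad\frac1{w_{r(\tau)}},\qquad\frac1{w_{r(\tau)}-w_{r(\tau)+1}},\qquad\frac{\rho(\tau)}{w_{r(\tau')}},
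\]
where $\tau$ and $\tau'$ are types. We multiply all multiplicities and the threshold by the least common denominator of these numbers, and replace each vote by the resulting number of consecutive copies. This gives $f(\kappa)\cdot\poly(N)$ votes for a computable $f$. For PAV we have $r(\tau)\le q$ and $\rho(\tau)=r(\tau)+1$, so the displayed numbers are integers of value at most $q(q+1)$, and the construction takes time $\poly(\kappa,N)$.
\end{proof}

\begin{theorem}\label{thm:hard}
The following statements hold for profiles that satisfy PSC.
\begin{itemize}
\item[(a)] If the weight vector $\vecw$ is not eventually constant, then $\vecw$-PAV is W[1]-hard with respect to $k$.
\item[(b)] PAV is NP-hard. Assuming ETH, it cannot be computed in time $f(k)\cdot(n+m)^{o(k)}$ for any computable $f$, nor in time $2^{o(m)}\cdot\poly(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Deciding whether a graph on $[1:N]$ has a clique of size $\kappa$ is NP-hard and W[1]-hard with respect to $\kappa$. Under ETH it cannot be done in time $f(\kappa)N^{o(\kappa)}$ \citep{CHKX06,CFK15}. This problem is the constraint system in which $\varphi_{ij}(x,y)=0$ exactly if $x$ and $y$ are adjacent. Lemma~\ref{lem:reduction} now gives all claims except the last.

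Under ETH, $3$-colorability of graphs with $\kappa$ vertices cannot be decided in time $2^{o(\kappa)}$ \citep{IPZ01}. This problem is a constraint system with $N=3$, for which Lemma~\ref{lem:reduction} gives $m=6\kappa$ and $n=\poly(\kappa)$.
\end{proof}

Together with Theorem~\ref{thm:const}, this yields the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Assume that $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\vecw$ be a weight vector. A winning committee under $\vecw$-PAV can be found in polynomial time for all PSC profiles if and only if $\vecw$ is eventually constant.
\end{corollary}

Theorem~\ref{thm:hard} also limits how far our running times can be improved. For committees of size $k$, PAV coincides with the rule given by $(1,\frac12,\dots,\frac1k,0,\dots)$, to which Theorem~\ref{thm:const} applies with $\ell=k$. So under ETH no algorithm handles all of these truncated rules in time $f(\ell)(n+m)^{o(\ell)}$. Similarly, every profile is $(0,m)$-sparse, so under ETH the factor $4^s$ in Theorem~\ref{thm:sparse} cannot be replaced by $2^{o(s)}$.

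Finally, the block construction also settles MAV.

\begin{theorem}\label{thm:mav}
MAV is NP-hard for profiles that satisfy PSC.
\end{theorem}
\begin{proof}
Deciding whether a $3$-uniform hypergraph is $2$-colorable is NP-hard \citep{Lov73}. By writing two clauses for each edge, we see that satisfiability is NP-hard for CNF formulas in which each clause has three distinct variables and is either all positive or all negative. Take such a formula. Number its variables $1,\dots,\kappa$ and its clauses $\kappa+1,\dots,q$, with the positive clauses first.

For each variable $i$ create a block $B_i$ with two candidates $t_i\lhd f_i$. For each clause $j$, with variables $i_1<i_2<i_3$, create a block $B_j$ with four candidates $e_{j,i_1}\lhd e_{j,i_2}\lhd e_{j,i_3}\lhd e_{j,0}$. Extend $\lhd$ by ordering the blocks by index, and let $k=m/2$. The votes are as follows.
\begin{itemize}
\item For $i\in[1:q-1]$, take $B_1\cup\dots\cup B_i$, of type $(0,i)$, and $B_{i+1}\cup\dots\cup B_q$, of type $(i+1,q+1)$.
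\item For each clause $j$ and each variable $i$ in it, take $\{y\}\cup B_{i+1}\cup\dots\cup B_{j-1}\cup\{e_{j,i}\}$, of type $(i,j)$. Here $y=t_i$ if the clause is positive and $y=f_i$ otherwise.
\end{itemize}

List the votes in lexicographic order of their types. No type is used twice, so by Lemma~\ref{lem:blocks} no pair from different blocks violates compatibility. The votes that favor $t_i$ over $f_i$ precede those that favor $f_i$ over $t_i$, because positive clauses come first. Only three votes split a clause block $B_j$, and they meet it in $\{e_{j,i_1}\}$, $\{e_{j,i_2}\}$ and $\{e_{j,i_3}\}$, in this order. So $\lhd$ is compatible with the votes, and the profile satisfies PSC.

A committee $W$ is within distance $k$ of a vote $v$ if and only if $|W\cap v|\ge|v|/2$. The votes of the first kind come in complementary pairs, so $W$ meets this condition for all of them if and only if it contains exactly half of every block. In that case, it meets the condition for a vote of the second kind if and only if $y\in W$ or $e_{j,i}\in W$.

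Suppose that $W$ is within distance $k$ of all votes, and set variable $i$ to true exactly if $t_i\in W$. Since $|W\cap B_j|=2$, each clause $j$ has a variable $i$ with $e_{j,i}\notin W$, and this variable satisfies the clause. Conversely, given a satisfying assignment, select $t_i$ or $f_i$ accordingly. For each clause $j$, fix a variable that satisfies it, and select $e_{j,i}$ for the other two variables $i$. This committee is within distance $k$ of all votes.
\end{proof}

\section{Conclusions and Open Problems}

Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we have determined which Thiele rules with non-increasing, efficiently computable weights are tractable on possibly single-crossing profiles. The three conditions under which \citet{EL15} solved CI and VI profiles (small ballots, few supporters per candidate, and truncated weights) turned out to be unnecessary on those domains. On PSC profiles each of them is still sufficient, even in a weaker form, whereas unrestricted PAV is NP-hard.

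Several questions remain. We do not know whether PAV on PSC profiles is in FPT with respect to the maximum number of supporters of a candidate. For weight vectors whose drops are very far apart, our reduction does not run in polynomial time, and one may ask exactly which Thiele rules are NP-hard on this domain. It would also be interesting to know whether the base $4$ in Theorem~\ref{thm:sparse} can be lowered.

\end{document}
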